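# Branched networks and the distribution-free consistency of graph Laplacian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacian regression on an $\varepsilon$-neighborhood graph, with regularization strength $\beta$, is known to be consistent in the range $\varepsilon^2\ll\beta\ll1$ when the features have a regular density on an $m$-dimensional manifold. It is often compared with kernel regression, which is consistent whatever the distribution of the features. We determine exactly which parameters make the graph Laplacian regressor consistent for all densities in $L^q$, for every $q$ and every smooth, strongly convex loss. The classical range survives if and only if $q\ge2$. It shrinks to a logarithmic window at $q=2(m-1)/(m+1)$ and is empty below this exponent. In particular, for $m\ge4$ no sequence of parameters works for all densities: if the parameters avoid overfitting, then for a generic density the regressor converges to a constant along a subsequence. We also prove lower bounds that hold under oracle tuning. The obstruction is a branched network of small mass that short-circuits the graph, and the critical exponent comes from the irrigability threshold of branched transport.

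## 1. Introduction

This paper asks how much must be known about the distribution of the features in order to tune a graph Laplacian regressor.

Given features $x_1,\dots,x_n$ on an $m$-dimensional manifold $\mathcal M$ and noisy labels $y_1,\dots,y_n$, the regressor is the solution of the graph PDE
$$\beta\Delta_\Gamma u+f(u-y)=0.\tag{1.1}$$
Here $\Delta_\Gamma$ is the Laplacian of the graph joining points within distance $\varepsilon$, and $f$ is the derivative of a convex loss. García Trillos and Murray [9] used a maximum principle to show that $u$ converges uniformly to a modified trend $\mu_f$ when $\varepsilon^2\ll\beta\ll1$ and $\varepsilon$ is not too small. They assume that the trend and the density of the features are smooth.

In [9, Section 3.1.2] they also interpret $u$ as a local average, akin to the $k$-NN and Nadaraya–Watson regressors. A basic property of those two methods is that, in Euclidean space, parameters depending only on $n$ make them consistent for *every* distribution [7, 17, 18]. The analogy raises two questions.

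1. Which sequences $(\varepsilon_n,\beta_n)$ make (1.1) consistent for every distribution on $\mathcal M$, for every density, or for every density in $L^q$?
2. When consistency fails, what happens instead, and can a data-driven choice of parameters repair it?

We answer the first question completely for $m\ge2$. One always needs $n\varepsilon^m\to\infty$. For three basic classes, the remaining necessary and sufficient condition is as follows.

| Features | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| any density in $L^2$ | $\varepsilon^2\ll\beta\ll1$ | $\varepsilon^2\ll\beta\ll1$ | $\varepsilon^2\ll\beta\ll1$ |
| any density | $\varepsilon^2\ll\beta\lesssim\varepsilon$ | $\varepsilon^2\ll\beta\lesssim\varepsilon^2\log^3(1/\varepsilon)$ | impossible |
| any distribution | $\varepsilon^2\ll\beta\ll\varepsilon$ | impossible | impossible |

These results go beyond the existing literature in several ways.

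- The consistency theorems of [9, 10, 12] require a regular density bounded above and below. Ours allow densities that vanish or are unbounded, and trends that are merely measurable. Our conditions are also necessary, including the power of the logarithm.
- We identify a way in which the method oversmooths although $\beta\to0$. An arbitrarily small perturbation of the uniform density can make the regressor ignore the features altogether.
- Tuning has limited power against this effect. For $m\ge3$ there is a distribution for which every choice of $(\varepsilon,\beta)$ fails. For $m\ge4$, the best choice can have error at least $c/\log n$ on a bounded subset of $L^q$ with $q>1$. Kernel regression has a polynomial rate in both examples.

Section 2 contains the set-up and the statements. Section 3 discusses related work and explains the exponents. The proofs are in Section 4, apart from a percolation lemma proved in the appendix.

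## 2. Problem set-up and main results

### 2.1. Set-up

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, of dimension $m\ge2$ and volume one. The pairs $(x_i,y_i)$ are i.i.d., the features $x_i$ have law $\nu$ on $\mathcal M$, and $|y_i|\le M$ for some constant $M$. For $1\le q\le\infty$, let $\mathcal D_q$ be the set of probability densities in $L^q(\mathcal M)$, with the $L^q$ distance.

The loss $F\in C^2(\mathbb R)$ satisfies $F'(0)=0$ and $F''>0$. Thus $f=F'$ satisfies $c\le f'\le C$ on $[-2M,2M]$. Positive constants $c,C$ may change from line to line and never depend on $n,\varepsilon,\beta$. We write $a\ll b$ for $a/b\to0$ and $a\lesssim b$ for $a=O(b)$.

#### 2.1.1. Graph construction and graph PDE

Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing and zero on $(1,\infty)$, with $\eta(\kappa)>0$ for some $\kappa>0$. For $0<\varepsilon\le1$ we use the weights of [9],
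$$w_{ij}=\frac{2}{\tau_\eta\, n\,\varepsilon^{m+2}}\,\eta\Big(\frac{|x_i-x_j|}{\varepsilon}\Big),\qquad \tau_\eta=\int_{\mathbb R^m}z_1^2\,\eta(|z|)\,dz .$$
For functions on the sample, put $\langle v,v'\rangle=\frac1n\sum_iv_iv_i'$ and $\|v\|^2=\langle v,v\rangle$. Define
$$(\Delta_\Gamma v)_i=\sum_jw_{ij}(v_i-v_j),\qquad R_\Gamma(v)=\langle v,\Delta_\Gamma v\rangle=\frac1{2n}\sum_{i,j}w_{ij}|v_i-v_j|^2 .$$
For $\beta>0$ we abbreviate $L=\beta\Delta_\Gamma$ and $\mathcal E=\beta R_\Gamma$. The solution $u$ of (1.1) is the unique minimizer of $\frac12\mathcal E(u)+\frac1n\sum_iF(u_i-y_i)$.

#### 2.1.2. Modified trend and consistency

The modified trend $\mu_f(x)\in[-M,M]$ is the unique solution of $\mathbb E[f(\mu_f(x)-y)\mid x]=0$. For the quadratic loss it is the conditional mean. We set
$$\mathrm{err}=\|u-\mu_f\|,\qquad \zeta_i=f(\mu_f(x_i)-y_i).$$
Given the features, the $\zeta_i$ are independent, bounded and centered.

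Let $\varepsilon=\varepsilon_n\to0$ and $\beta=\beta_n$ be deterministic. We call these parameters *consistent on a class* of feature distributions if $\mathbb E\,\mathrm{err}^2\to0$ for every joint law with bounded labels whose marginal $\nu$ lies in the class.

All our counterexamples use the *additive model* $y_i=\mu(x_i)+\xi_i$. Here $\mu$ is smooth, and the $\xi_i$ are i.i.d., bounded, non-constant and independent of the features. In this model $\mu_f-\mu$ is constant.

### 2.2. Main results and discussion

Let
$$q_*=\frac{2(m-1)}{m+1},$$
and for $1\le q<2$ define
$$\beta_q(\varepsilon)=\begin{cases}\varepsilon^{(m-1)(2-q)/q},& q>q_*,\\[2pt] \varepsilon^2\,\big(\log(2/\varepsilon)\big)^{2m/(m-1)},& q=q_*,\\[2pt] \varepsilon^2,& q<q_*.\end{cases}$$

**Theorem 2.1** (Sharp window for densities). *The parameters are consistent on $\mathcal D_q$ if and only if*
$$n\varepsilon^m\to\infty,\qquad \beta/\varepsilon^2\to\infty,\tag{2.1}$$
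*and*
$$\beta=O(\beta_q(\varepsilon))\ \text{ if }1\le q<2,\qquad\quad \beta\to0\ \text{ if }2\le q\le\infty.\tag{2.2}$$
*In particular, consistent parameters exist if and only if $q\ge q_*$.*

For example, when $n\varepsilon^m\to\infty$, the choice $\beta=\varepsilon$ made in [9] is consistent on $\mathcal D_q$ exactly when $q\ge2-2/m$.

Above the window, failure is both complete and typical. Let $c_f$ be the constant solving $\mathbb E f(c_f-y)=0$. It is the best prediction that ignores the features.

**Theorem 2.2** (Generic collapse). *Let $1\le q<2$. Suppose that $n\varepsilon^m\to\infty$ and $\limsup_n\beta/\beta_q(\varepsilon)=\infty$. Then every density in a dense $G_\delta$ subset of $\mathcal D_q$ has a subsequence of sample sizes along which*
$$\mathbb E\|u-c_f\|^2\to0$$
*for every bounded conditional law of the labels.*

Singular distributions narrow the window further.

**Theorem 2.3** (Arbitrary distributions). *The parameters are consistent on the class of all probability measures on $\mathcal M$ if and only if (2.1) holds and $\beta/\varepsilon^{m-1}\to0$. This is possible for $m=2$ and impossible for $m\ge3$.*

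Our last result allows the parameters to depend on the data, and even on the trend.

**Theorem 2.4** (Oracle tuning). *Consider the additive model with a non-constant trend $\mu$.*

*(a) Let $m\ge3$. Let $\sigma$ be normalized arclength on a smooth embedded arc $\Sigma\subset\mathcal M$ on which $\mu$ is not constant, and let $\nu=\frac12(\mathrm{vol}+\sigma)$. Then, with probability tending to one,*
$$\inf_{0<\varepsilon\le1,\ \beta>0}\mathrm{err}\ \ge\ c .$$

*(b) Let $1\le q<q_*$. For every large $n$ there is a density $\rho\ge\frac12$ with $\|\rho\|_{L^q}\le2$ for which, with probability at least $3/4$,*
$$\inf_{0<\varepsilon\le1,\ \beta>0}\mathrm{err}\ \ge\ \frac{c}{\log n}.$$

Pointwise consistency of $\Delta_\Gamma$ is unavailable for rough densities. The maximum principle of [9], however, holds on every graph. We use it in the following form.

**Proposition 2.5.** *We have $|u_i|\le M$ for all $i$, and*
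$$\mathcal E(u)\le C,\qquad \|Lu+\zeta\|\le C\,\mathrm{err},\qquad \mathcal E(u)\le C\,\mathrm{err}+|\langle\mu_f,\zeta\rangle| .\tag{2.3}$$

*Proof.* At a maximum point of $u$ we have $(Lu)_i\ge0$. Hence $f(u_i-y_i)\le0$ and $u_i\le y_i\le M$. The lower bound is symmetric. The estimates (2.3) follow from $Lu=-f(u-y)$, the identity $\mathcal E(u)=\langle u,Lu\rangle$, and the Lipschitz continuity of $f$ on $[-2M,2M]$. ∎

We end the section with two remarks.

**Remark 2.6** (The norm). Our positive results concern the mean square error at the sample points, which is the natural error for measurable trends. The negative results hold a fortiori for the uniform error. We do not determine the exact window for uniform convergence.

**Remark 2.7** (Normalized weights). Let $P=(p_{ij})$ be the Nadaraya–Watson matrix, obtained by dividing each row of $(w_{ij})$ by its sum. The partition in the proof of Proposition 4.1 gives $\sum_{i,j}p_{ij}^2\le\sum_i\max_jp_{ij}\le C\varepsilon^{-m}$. Thus $Py$ estimates a Lipschitz conditional mean with squared error $O(\varepsilon^2+1/(n\varepsilon^m))$, uniformly in $\nu$. This should be compared with Theorem 2.4.

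Normalization also repairs (1.1). With the weights $(p_{ij}+p_{ji})/\varepsilon^2$, Lipschitz functions have energy $O(\beta)$. Moreover, Jensen's inequality gives $I\preceq2(\varepsilon^2/\beta)L+2P^TP$, which implies the trace bound (4.1) below. The proof of Proposition 4.1 then gives consistency for every $\nu$ under (2.1) and $\beta\to0$.

## 3. Literature review and comparison of techniques

### 3.1. Laplacian regression and universal consistency

After [9], Green, Balakrishnan and Tibshirani [12] obtained $L^2$ rates for the quadratic loss, which are minimax optimal over $H^1$ in dimension less than four. García Trillos, Murray and Thorpe [10] treated powers of the graph Laplacian. Both works assume a density that is at least Lipschitz and is bounded above and below. Proposition 4.1 adapts the bias–variance decomposition of [12] to general losses and distributions. Its term $\varepsilon^2/\beta$ has a counterpart in [9, 10]. The main new content of our theorems is the upper end of the window.

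Distribution-free consistency goes back to Stone [18] for nearest neighbors, and to [7, 17] for kernel regression. The closest work on irregular feature distributions that we know of is by García Trillos, He and Li [8] and Bungert and Slepčev [5]. They show that, on a union of manifolds, the unnormalized graph Laplacian only sees variation along the component of highest dimension. The paper [5] also shows that normalization removes this effect. The same mismatch of scales underlies our Lemma 4.5.

Those papers study spectra and energies for regular densities on each component. Theorems 2.1 and 2.2 concern a single manifold, where the obstruction has to be assembled from many scales. The collapse in Theorem 2.2 also differs from the one known in semi-supervised learning [16], which is caused by a shortage of labels. Here every point is labeled.

### 3.2. Conducting networks and branched transport

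The following heuristic, which is not used in the proofs, explains $q_*$. View the graph as an electrical network. A tube of thickness $\varepsilon$ and density $H$ has conductance proportional to $H^2$, because edges are *pairs* of points. Its contribution to $\int\rho^q$ is proportional to $H^q$, so concentration pays when $q<2$.

If the tube carries a current $I$, minimizing $I^2/H^2+H^q$ gives
$$H\sim I^{2/(q+2)},\qquad\text{cost per unit length}\sim I^{2q/(q+2)} .$$
For $q=1$ this is C. D. Murray's law for blood vessels [15]. See [3] for the relation between optimal conductances and concave transport costs.

Costs of the form $I^s$ are the subject of branched transport [2, 11, 19]. Volume in dimension $m$ can be irrigated at finite cost exactly when $s>1-1/m$ [6, 19], and $2q/(q+2)=1-1/m$ means $q=q_*$. Below this threshold the finest branches account for most of the cost. For us, this means that once the regularizer can average over a few neighborhoods, connecting the whole manifold costs little more.

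The dyadic tree in Proposition 4.4 is the standard one of [19]. That thin, highly conducting fibers can create nonlocal effects is known in homogenization [1]. To show that no other network does better, we cut the graph along randomly shifted grids, a device familiar from approximation algorithms [13], and average the cuts over scales.

## 4. Proof of main results

We use Chernoff's bound $\mathbb P(Y\le\frac12\mathbb EY)\le\exp(-\mathbb EY/8)$ for binomial $Y$, and the bounded differences inequality; see [4].

A *coordinate cube* is a set $Q=\Phi([0,1)^m)$, where $\Phi$ is a smooth parametrization defined near $[0,1]^m$. We identify $Q$ with $[0,1)^m$, which changes distances and volumes by bounded factors. We fix finitely many coordinate cubes whose interiors cover $\mathcal M$.

### 4.1. Probabilistic estimates

For $v,\phi\in L^2(\nu)$ define
$$\overline{\mathcal E}(v)=\frac{\beta}{\varepsilon^{m+2}}\iint_{|x-x'|\le\varepsilon}|v(x)-v(x')|^2\,d\nu\,d\nu,\qquad K_n(\phi)=\inf_v\Big\{\|v-\phi\|_{L^2(\nu)}^2+\overline{\mathcal E}(v)\Big\}.$$

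**Proposition 4.1.** *For every $\nu$,*
$$\mathbb E\,\mathrm{err}^2\le C\Big(\frac1{n\varepsilon^m}+\frac{\varepsilon^2}{\beta}+K_n(\mu_f)\Big).$$

*Proof.* Let $G=(I+L)^{-1}$ and $v=G\mu_f$. The maximum principle gives $|v|\le M$. The function $v$ minimizes $\|v-\mu_f\|^2+\mathcal E(v)$, and $\mathbb E\,\mathcal E\le C\overline{\mathcal E}$ on deterministic functions. Hence $\mathbb E\|v-\mu_f\|^2\le CK_n(\mu_f)$.

Since $Lv=\mu_f-v$, the difference $z=u-v$ satisfies
$$Lz+f(u-y)-f(v-y)=r-\zeta,\qquad |r|\le C|v-\mu_f| .$$
Testing with $z$ gives
$$c\,\langle z,(I+L)z\rangle\le\langle z,(I+L)z\rangle^{1/2}\big(\|r\|+\langle\zeta,G\zeta\rangle^{1/2}\big).$$
Therefore $\mathrm{err}^2\le C\|v-\mu_f\|^2+C\langle\zeta,G\zeta\rangle$. Given the features, the last term has expectation at most $\frac Cn\operatorname{tr}G$.

Partition $\mathcal M$ into at most $C\varepsilon^{-m}$ sets of diameter at most $\kappa\varepsilon$. As a quadratic form, $L$ dominates the Laplacian of the disjoint union of complete graphs on these sets, with weight $w_0=c\beta/(n\varepsilon^{m+2})$. The non-zero eigenvalues of such a complete graph on $k$ vertices all equal $kw_0$. It therefore contributes at most $1+1/w_0$ to the trace of the resolvent. This gives
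$$\frac1n\operatorname{tr}G\le C\Big(\frac1{n\varepsilon^m}+\frac{\varepsilon^2}\beta\Big),\tag{4.1}$$
and completes the proof. ∎

The next lemma is a converse that holds simultaneously for all parameters.

**Lemma 4.2.** *Consider the additive model with $\nu\ge\frac12\mathrm{vol}$, and fix $T\ge1$. There are $c_T>0$ and an event, of probability tending to one, on which the following holds. For all $0<\varepsilon\le1$ and $\beta>0$ with $\mathrm{err}\le c_T$,*
$$n\varepsilon^m>T,\qquad c\,\frac{\varepsilon^2}{\beta}\le\mathcal E(u)\le C\,\mathrm{err}+n^{-1/3},\tag{4.2}$$
*and consequently*
$$\varepsilon^2R_\Gamma(u)\le C\big(\mathrm{err}+n^{-1/3}\big)^2 .\tag{4.3}$$
*The constants and the convergence are uniform in $\nu$.*

*Proof.* The $\zeta_i$ are now i.i.d., independent of the features, and of positive variance. Each probabilistic statement below holds with probability tending to one. The upper bound on $\mathcal E(u)$ follows from (2.3) and Chebyshev's inequality.

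With $B(x,r)$ denoting closed balls, let
$$U=\{x\in\mathcal M:\ \nu(B(x,r))\le C_0r^m\ \text{ for all }r>0\}.$$
By the Hardy–Littlewood maximal inequality, we can choose $C_0$ depending only on $\mathcal M$ so that $\mathrm{vol}(U)\ge\frac12$. Then $\nu(U)\ge\frac14$, and so $\|\zeta\mathbf 1_U\|^2\ge c$.

Put $\varepsilon_0=(T/n)^{1/m}$. Let $V$ be the set of sample points in $U$ with no other sample point within distance $\varepsilon_0$. Then $\mathbb E|V|\ge\frac n4(1-C_0T/n)^{n-1}$. By packing in $\mathbb R^d$, moving one sample point changes $|V|$ by a bounded amount. Hence $|V|/n$, and then $\|\zeta\mathbf 1_V\|$, are bounded below by positive constants depending on $T$. If $\varepsilon\le\varepsilon_0$, then $Lu=0$ on $V$, and (2.3) gives $C\,\mathrm{err}\ge\|\zeta\mathbf 1_V\|$. For small $c_T$ this is excluded, so $n\varepsilon^m>T$.

Next let $W(r)$ count the pairs $i\ne j$ with $x_i\in U$ and $|x_i-x_j|\le r$. For every $x\in\mathcal M$ we have $\nu(U\cap B(x,r))\le C_0(2r)^m$. It follows that
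$$\mathbb EW(r)\le C_0n^2r^m,\qquad \operatorname{Var}W(r)\le C(n^2r^m+n^3r^{2m}).$$
For $r\ge\varepsilon_0$, Chebyshev's inequality gives $W(r)\le2C_0n^2r^m$ outside an event of probability $C/n$. A union bound over the $O(\log n)$ radii $2^j\varepsilon_0\le2$ yields $W(\varepsilon)\le Cn^2\varepsilon^m$ for all $\varepsilon\in[\varepsilon_0,1]$. Therefore $\mathcal E(\zeta\mathbf 1_U)\le C\beta/\varepsilon^2$. By (2.3) and the Cauchy–Schwarz inequality,
$$\|\zeta\mathbf 1_U\|^2-C\,\mathrm{err}\le-\langle\zeta\mathbf 1_U,Lu\rangle\le C\Big(\frac\beta{\varepsilon^2}\,\mathcal E(u)\Big)^{1/2}.$$
This proves (4.2). Finally, $\varepsilon^2R_\Gamma(u)=(\varepsilon^2/\beta)\mathcal E(u)\le C\mathcal E(u)^2$, which gives (4.3). ∎

### 4.2. Test functions and sufficiency

The functional $K_n^{1/2}$ is a seminorm bounded by the norm of $L^2(\nu)$. Hence $\{\phi:K_n(\phi)\to0\}$ is a closed subspace. By Proposition 4.1, consistency under (2.1) follows once $K_n(\phi)\to0$ for a family of functions with dense span.

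Suppose first that $\nu$ has a density in $L^q$ with $q<2$. Let $\phi$ be Lipschitz, with $|\phi|\le1$ and compact support in the interior of a coordinate cube $Q$. Such functions have dense span. In coordinates, write $\rho\in L^q(\mathbb R^m)$ for the density of $\nu|_Q$, extended by zero.

Tile $\mathbb R^m$ with cubic cells of side $h=C\varepsilon$, so that points of $Q$ at distance at most $\varepsilon$ lie in equal or touching cells. For a pair $e=\{a,b\}$ of touching cells, let $\rho_e$ be the larger of the two cell averages of $\rho$.

Our test functions $v$ will be constant on cells, and we put $|\nabla_ev|=|v_a-v_b|$. They will be supported in a fixed compact subset of the interior of $Q$. For small $\varepsilon$ we then have
$$\overline{\mathcal E}(v)\le C\frac{\beta}{\varepsilon^2}\,h^m\sum_e\rho_e^2\,|\nabla_ev|^2 .\tag{4.4}$$
Since $t^q\mathbf 1_{t>H}\le2^q(t-H/2)_+^q$, Jensen's inequality gives
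$$h^m\sum_{e:\,\rho_e>H}\rho_e^q\le\Theta(H):=C\int(\rho-H/2)_+^q\,dx .\tag{4.5}$$
Here $\Theta(0)<\infty$, and $\Theta(H)\to0$ as $H\to\infty$.

**Lemma 4.3** (Cutting at one scale). *For every integer $\ell\ge1$ and every $H>0$ there is a function $v=v_{\ell,H}$, constant on cells and supported within distance $\sqrt m\,\ell h$ of $\operatorname{supp}\phi$, such that $|v|\le1$ and*
$$|\nabla_ev|\le\frac{2m}{\ell}\mathbf 1_{\{\rho_e\le H\}},\qquad \int|v-\phi|\,dx\le C\ell h+2m\,\ell^{m-1}h^m\,\#\{e:\rho_e>H\}.$$

*Proof.* Group the cells into a grid of blocks of $\ell^m$ cells each, choosing one of the $\ell^m$ translates of the grid uniformly at random. Say that $e$ is *cut* if its two cells lie in different blocks. This has probability at most $m/\ell$. Call a block *bad* if it contains a cell of a cut pair $e$ with $\rho_e>H$.

Let $\tilde v$ be zero on bad blocks, and equal to the value of $\phi$ at the center on every other block. Put $v=\mathbb E\tilde v$.

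If $\rho_e>H$, the cells of $e$ lie either in one block or in two bad blocks, so $|\nabla_e\tilde v|=0$. For any other pair, $|\nabla_e\tilde v|$ is at most $2$ and vanishes unless $e$ is cut. This proves the gradient bound.

Off the bad blocks, $|\tilde v-\phi|\le C\ell h$. Each pair with $\rho_e>H$ contributes at most $(m/\ell)\cdot2(\ell h)^m$ to the expected volume of the bad blocks. This proves the second bound. ∎

*Proof of sufficiency in Theorem 2.1.* If $q\ge2$, every Lipschitz $\phi$ satisfies $\overline{\mathcal E}(\phi)\le C\beta\|\rho\|_{L^2}^2\to0$, and we are done.

Let $q<2$. Conditions (2.1) and (2.2) force $q\ge q_*$. For $|v|\le1$ and any $R>0$,
$$\|v-\phi\|^2_{L^2(\nu)}\le2R\int|v-\phi|\,dx+4\int_{\{\rho>R\}}\rho\,dx .$$
It therefore suffices to make $\int|v-\phi|\,dx$ and $\overline{\mathcal E}(v)$ small.

*The case $q>q_*$.* Fix small $s,\lambda>0$. Take $\ell=\lceil s/h\rceil$, $H^q=\lambda\ell^{m-1}$ and $v=v_{\ell,H}$. Then $H\to\infty$ as $n\to\infty$. Lemma 4.3, (4.4) and (4.5) give
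$$\int|v-\phi|\,dx\le C(s+h)+\frac{C\,\Theta(H)}\lambda,\qquad \overline{\mathcal E}(v)\le\frac{C\beta H^{2-q}}{\varepsilon^2\ell^2}\le C_s\,\lambda^{(2-q)/q}\frac{\beta}{\beta_q(\varepsilon)} .$$
Let $n\to\infty$, then $\lambda\to0$, and then $s\to0$.

*The case $q=q_*$.* Fix $\lambda>0$ and let $J=\lfloor\frac13\log_2(1/h)\rfloor$. We average the cuts over $J$ scales:
$$v=\frac1J\sum_{k=J+1}^{2J}v_{2^k,H_k},\qquad H_k^q=\frac{\lambda\,2^{k(m-1)}}{J}.$$
The $H_k$ grow geometrically, so $\sum_kH_k^q\mathbf 1_{\{\rho_e>H_k\}}\le2\rho_e^q\mathbf 1_{\{\rho_e>H_{J+1}\}}$. Since $H_{J+1}\to\infty$,
$$\int|v-\phi|\,dx\le Ch^{1/3}+\frac C\lambda\,\Theta(H_{J+1})\to0 .$$
For $\rho_e>0$, scale $k$ contributes to $|\nabla_ev|$ only if $2^{-k}\le(\lambda/(J\rho_e^q))^{1/(m-1)}$. Summing a geometric series,
$$|\nabla_ev|\le\frac CJ\Big(\frac{\lambda}{J\rho_e^q}\Big)^{1/(m-1)} .$$
At $q=q_*$ we have $2-2q/(m-1)=q$. Hence (4.4) and (4.5) give
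$$\overline{\mathcal E}(v)\le\frac{C\beta\,\lambda^{2/(m-1)}}{\varepsilon^2J^{2m/(m-1)}}\;h^m\sum_e\rho_e^q\le C\lambda^{2/(m-1)}\frac\beta{\beta_q(\varepsilon)} .$$
Let $n\to\infty$ and then $\lambda\to0$. ∎

*Proof of sufficiency in Theorem 2.3.* Indicators of half-spaces have dense span in $L^2(\nu)$. Indeed, if $g$ is orthogonal to all of them, then the Fourier transform of $g\nu$ vanishes.

Let $\phi=\mathbf 1_{\{\omega\cdot x\le r\}}$ with $|\omega|=1$. Fix $s>0$, and put $J=\lfloor s/(2\varepsilon)\rfloor$ and $r_j=r+(2j-1)\varepsilon$ for $1\le j\le J$. At least $J/2$ of the disjoint slabs $\{r_j-\varepsilon<\omega\cdot x\le r_j+\varepsilon\}$ have $\nu$-measure at most $2/J$. Let $v$ be the average of $\mathbf 1_{\{\omega\cdot x\le r_j\}}$ over these indices.

Two points within distance $\varepsilon$ are separated by at most one of these half-spaces, and in that case both lie in the corresponding slab. Thus
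$$\overline{\mathcal E}(v)\le\frac\beta{\varepsilon^{m+2}}\,J\Big(\frac2J\Big)^4\le\frac{C\beta}{s^3\varepsilon^{m-1}}\to0 .$$
Moreover $\|v-\phi\|^2_{L^2(\nu)}\le\nu\{r<\omega\cdot x\le r+s\}$, which tends to zero with $s$. ∎

### 4.3. Poincaré inequalities

We now use cells small enough that points in neighboring cells are always joined in the graph. Consider disjoint cells $Q_a\subset\mathcal M$ and a family of *links* $e=\{a,b\}$, with $a=b$ allowed, such that $\operatorname{diam}(Q_a\cup Q_b)\le\kappa\varepsilon$.

Let $n_a$ be the number of sample points in $Q_a$, and let $\bar v_a$ be the mean of $v$ over them. Let $D_e^2$ be the mean of $|v_i-v_j|^2$ over $x_i\in Q_a$ and $x_j\in Q_b$. Empty means are zero. For non-empty cells, Jensen's inequality gives
$$|\bar v_a-\bar v_b|\le D_{\{a,b\}},\qquad \frac1{n_a}\sum_{x_i\in Q_a}|v_i-\bar v_a|^2\le D_{\{a,a\}}^2.\tag{4.6}$$
The definition of the weights gives
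$$\sum_{e=\{a,b\}}n_an_bD_e^2\le Cn^2\varepsilon^{m+2}R_\Gamma(v).\tag{4.7}$$

The *standard grid* of a coordinate cube consists of the cells $Q_a=(a+[0,1)^m)/N$ for $a\in\{0,\dots,N-1\}^m$. Here $N=2^J\in[C_1/\varepsilon,2C_1/\varepsilon)$ for a large constant $C_1$. Its links are the pairs of equal or face-adjacent cells.

Write $\operatorname{osc}(v)=\min_{c\in\mathbb R}\frac1n\sum_i|v_i-c|$. The next proposition is the main construction of the paper.

**Proposition 4.4** (A short-circuiting network). *Let $1\le q<2$, $\alpha>0$ and $0<\varepsilon\le1$, and suppose that $t:=(n\varepsilon^m)^{-1/2}\le1$. There is a function $g\ge0$ on $\mathcal M$, with $\|g\|_{L^q}\le C(\alpha+t)$, that has the following property.*

*Let $\rho_0$ be a density bounded above and below by positive constants, and let the features have a density $\rho\ge g/2$. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le Ct$ such that every $v$ with $|v|\le1$ satisfies*
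$$\operatorname{osc}(v)\le C\Big(\frac1\alpha\sqrt{\beta_q(\varepsilon)R_\Gamma(v)}+\|\rho-\rho_0\|_{L^1}+Z\Big).\tag{4.8}$$
*The constants depend only on $\mathcal M,\eta,q$ and the bounds on $\rho_0$.*

*Proof.* **Step 1: the network.** Fix a coordinate cube $Q$ with its standard grid. Put $a^{(k)}=2^k\lfloor a/2^k\rfloor$ coordinatewise, so that $a^{(0)}=a$ and $a^{(J)}=0$.

For $0\le k<J$ and each index $b\in2^k\mathbb Z^m$, the *wire* $\pi_k(b)$ consists of the link $\{b,b\}$ followed by a monotone lattice path from $b$ to $b^{(k+1)}$. It has at most $m2^k+1$ cells and as many links. It stays in the dyadic block of side $2^{k+1}$ containing $b$, so a link belongs to at most $2^m$ wires of level $k$.

There are $N^m2^{-km}$ wires of level $k$. Together they have at most $CN^m2^{-k(m-1)}$ links, and the union $T_k$ of their cells has volume at most $C2^{-k(m-1)}$. Set
$$\theta=\frac{2m}{q+2},\qquad \gamma=\theta q-(m-1)=m+1-2\theta,\qquad S=\sum_{k=0}^{J-1}2^{\gamma k},\qquad A=\alpha S^{-1/q}.$$
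The number $\gamma$ has the sign of $q-q_*$. Also $\gamma(1+2/q)=2-(m-1)(2-q)/q$ and $1+2/q_*=2m/(m-1)$. In each of the three cases we obtain
$$\varepsilon^2S^{1+2/q}\le C\beta_q(\varepsilon).\tag{4.9}$$

Define
$$g_Q=\sum_{k=0}^{J-1}\big(A2^{\theta k}+t(k+1)\big)\mathbf 1_{T_k},$$
and let $g$ be the sum of the $g_Q$ over the finite cover. A sum of distinct terms $2^{\theta k}$ is comparable to its largest term, so
$$\Big\|\sum_kA2^{\theta k}\mathbf 1_{T_k}\Big\|_{L^q}^q\le CA^q\sum_k2^{\theta qk}\,\mathrm{vol}(T_k)\le CA^qS=C\alpha^q .$$
The remaining part of $g_Q$ has norm at most $Ct\sum_k(k+1)2^{-k(m-1)/q}\le Ct$. This proves the bound on $\|g\|_{L^q}$.

**Step 2: most wires are well populated.** Since $\rho\ge g/2$, a cell on a wire of level $k$ satisfies $\mathbb En_a\ge2\bar n_k$, where
$$\bar n_k=c\,n\varepsilon^m\big(A2^{\theta k}+t(k+1)\big)\ge c(k+1)/t .$$
Call such a wire *intact* if $n_a\ge\bar n_k$ for all its cells. Call a cell $a$ *served* if all the wires $\pi_k(a^{(k)})$, $0\le k<J$, are intact. By Chernoff's bound,
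$$\mathbb P(a\text{ is not served})\le\min\Big\{1,\ \sum_{k\ge0}(m2^k+1)\exp\big(-c(k+1)/t\big)\Big\}\le Ct .$$
Also $\sum_a\mathbb E|n_a/n-\nu(Q_a)|\le(N^m/n)^{1/2}\le Ct$. Therefore
$$Z_Q:=N^{-m}\#\{a\text{ not served}\}+\sum_a\Big|\frac{n_a}n-\nu(Q_a)\Big|$$
satisfies $\mathbb EZ_Q\le Ct$.

**Step 3: the inequality on one cube.** Let $c_Q=\bar v_0$, and let $r_a\le2$ be the mean of $|v_i-c_Q|$ over the sample points in $Q_a$. Since $\int_{Q_a}\rho_0\le CN^{-m}$,
$$o_Q:=\frac1n\sum_{x_i\in Q}|v_i-c_Q|=\sum_a\frac{n_a}nr_a\le CN^{-m}\sum_{a\text{ served}}r_a+2\|\rho-\rho_0\|_{L^1}+CZ_Q .\tag{4.10}$$

For a served cell $a$, following its wires to the cell $0$ and using (4.6) gives
$$r_a\le\sum_k\ \sum_{e\in\pi_k(a^{(k)})}D_e .$$
Each wire of level $k$ is used by at most $2^{km}$ cells. Let $E_k$ be the set of links on intact wires of level $k$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
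N^{-m}\sum_{a\text{ served}}r_a&\le CN^{-m}\sum_k2^{km}\sum_{e\in E_k}D_e\\
&\le C\Big(N^{-m}\sum_k4^{(m-\theta)k}|E_k|\Big)^{1/2}\Big(N^{-m}\sum_k4^{\theta k}\sum_{e\in E_k}D_e^2\Big)^{1/2}.
\end{aligned}
$$
The first bracket is at most $C\sum_k2^{(m+1-2\theta)k}=CS$. For the second, fix $e=\{a,b\}$ and consider the largest $k$ with $e\in E_k$. The definition of an intact wire gives
$$\sum_{k:\,e\in E_k}4^{\theta k}\le\frac{C\,n_an_b}{(n\varepsilon^mA)^2}.$$
By (4.7), the second bracket is therefore at most $C\varepsilon^2R_\Gamma(v)/A^2$. Together with (4.9), this yields
$$N^{-m}\sum_{a\text{ served}}r_a\le\frac C\alpha\sqrt{\beta_q(\varepsilon)R_\Gamma(v)} .\tag{4.11}$$

**Step 4: gluing.** Let $\nu_n$ be the empirical measure, and let $Q,Q'$ be cubes of the cover whose interiors meet. Then $\nu_n(Q\cap Q')\,|c_Q-c_{Q'}|\le o_Q+o_{Q'}$. Since $\int_{Q\cap Q'}\rho_0\ge c$ and $|c_Q-c_{Q'}|\le2$,
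$$c\,|c_Q-c_{Q'}|\le o_Q+o_{Q'}+2\|\rho-\rho_0\|_{L^1}+2\,|\nu_n(Q\cap Q')-\nu(Q\cap Q')| .$$
The last term has expectation at most $n^{-1/2}\le t$. Let $Z$ be the sum of these last terms and of the $Z_Q$. As $\mathcal M$ is connected, any two cubes are joined by a chain of overlapping ones. Thus (4.8) follows from (4.10) and (4.11). ∎

We need two simpler inequalities.

**Lemma 4.5** (A single wire). *Let $\nu=\frac12(\mathrm{vol}+\sigma)$ as in Theorem 2.4(a), now with any $m\ge2$. With probability tending to one, for all $\varepsilon\in[n^{-1/m},1]$ and all $v$,*
$$\min_{c\in\mathbb R}\frac1n\sum_{x_i\in\Sigma}|v_i-c|^2\le C\varepsilon^{m-1}R_\Gamma(v).$$

*Proof.* Take as cells $N$ consecutive subarcs of equal length, where $N\in[C_1/\varepsilon,2C_1/\varepsilon)$ is a power of two. Link equal or consecutive arcs. Since $N\le C\sqrt n$, Chernoff's bound and a union bound give $n_a\ge n/(4N)$ for all cells and all such $N$, with probability tending to one.

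Then (4.7) yields $\sum_eD_e^2\le C\varepsilon^mR_\Gamma(v)$. By (4.6), the root mean square of $v-\bar v_1$ on any cell is at most $\sum_eD_e\le(2N\sum_eD_e^2)^{1/2}$. ∎

**Lemma 4.6** (The uniform density). *Let $\nu=\mathrm{vol}$, $\varepsilon\to0$ and $n\varepsilon^m\to\infty$. Let $\mu$ be a smooth function equal to the first coordinate on a coordinate cube. With probability tending to one, every $v$ satisfies $R_\Gamma(v)^{1/2}+\|v-\mu\|\ge c$.*

The graph in this lemma may be disconnected. The proof is given in Appendix A.

### 4.4. Collapse, necessity and oracle tuning

*Proof of Theorem 2.2.* Define
$$\Omega_n=\sup\{\operatorname{osc}(v):|v|\le1,\ \mathcal E(v)\le1\}\in[0,1],\qquad \Psi_n(\rho)=\mathbb E_\rho\,\Omega_n .$$
Since $|\Psi_n(\rho)-\Psi_n(\rho')|\le n\|\rho-\rho'\|_{L^1}$, the sets $O_j=\bigcup_{n\ge j}\{\Psi_n<1/j\}$ are open in $\mathcal D_q$.

We claim that they are dense. Densities bounded above and below are dense in $\mathcal D_q$, so let $\rho_0$ be one of them. Pass to a subsequence along which $\Lambda_n=\beta/\beta_q(\varepsilon)\to\infty$. Let $g_n$ be given by Proposition 4.4 with $\alpha=\Lambda_n^{-1/4}$, and put
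$$\rho_n=\frac{\rho_0+g_n}{1+\|g_n\|_{L^1}} .$$
Then $\rho_n\to\rho_0$ in $L^q$, and $\rho_n\ge g_n/2$ for large $n$. By (4.8),
$$\Psi_n(\rho_n)\le C\big(\Lambda_n^{-1/4}+\|\rho_n-\rho_0\|_{L^1}+(n\varepsilon^m)^{-1/2}\big)\to0 .$$
This proves the claim. The space $\mathcal D_q$ is complete, so $\bigcap_jO_j$ is a dense $G_\delta$ by Baire's theorem. Each of its elements has a subsequence along which $\mathbb E\Omega_n\to0$.

For any bounded labels, Proposition 2.5 gives $\operatorname{osc}(u)\le C\Omega_n$. Let $c_n\in[-M,M]$ attain the minimum defining $\operatorname{osc}(u)$. Summing (1.1) over the vertices gives $\sum_if(u_i-y_i)=0$. Since $c\le f'\le C$,
$$c\,|c_n-c_f|\le C\operatorname{osc}(u)+\Big|\frac1n\sum_if(c_f-y_i)\Big| .$$
The last term tends to zero in expectation. Hence $\mathbb E\frac1n\sum_i|u_i-c_f|\to0$ along the subsequence. The result follows because $|u-c_f|\le2M$. ∎

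*Proof of necessity in Theorems 2.1 and 2.3.* Every class under consideration contains $\mathrm{vol}$. Applying Lemma 4.2 for each fixed $T$ shows that consistency forces (2.1). By (2.3), it also forces $\beta R_\Gamma(u)\to0$ in probability.

Let $q<2$. If (2.2) fails, take a density from Theorem 2.2 and a smooth trend that is not $\nu$-almost everywhere constant. Then $u$ cannot converge both to $c_f$ and to $\mu_f$, which contradicts consistency.

Let $q\ge2$. Use the additive model with $\nu$ and $\mu$ as in Lemma 4.6, and apply that lemma to $u-(\mu_f-\mu)$. It gives $R_\Gamma(u)\ge c$ with probability tending to one. Hence $\beta\to0$.

For Theorem 2.3, take $\nu=\frac12(\mathrm{vol}+\sigma)$ and $\mu$ non-constant on $\Sigma$. By the law of large numbers, the left side in Lemma 4.5 has a positive limit for $v=\mu_f$. Thus there is $c'>0$ such that, with probability tending to one, for all $\varepsilon\in[n^{-1/m},1]$ and $\beta>0$,
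$$\mathrm{err}\le c'\quad\Longrightarrow\quad\varepsilon^{m-1}R_\Gamma(u)\ge c .\tag{4.12}$$
Since $\beta R_\Gamma(u)\to0$ in probability, we conclude that $\beta/\varepsilon^{m-1}\to0$. ∎

*Proof of Theorem 2.4.* (a) Work on the events of (4.12) and of Lemma 4.2 with $T=1$. Suppose that $\mathrm{err}\le\min(c',c_T)$ for some $(\varepsilon,\beta)$. Then $\varepsilon>n^{-1/m}$. Since $m\ge3$, (4.12) and (4.3) give
$$c\le\varepsilon^{m-1}R_\Gamma(u)\le\varepsilon^2R_\Gamma(u)\le C(\mathrm{err}+n^{-1/3})^2 .$$
So the error is bounded below uniformly in $(\varepsilon,\beta)$.

(b) We place a network at every scale. Let $T$ be a large constant, and consider the $O(\log n)$ radii $\varepsilon_j=2^j(T/n)^{1/m}\le1$, $j\ge0$. Let $g_j$ be given by Proposition 4.4 at radius $\varepsilon_j$, with $\alpha=1/(T\log n)$. The corresponding values of $t$ are $2^{-jm/2}T^{-1/2}$, so $g=\sum_jg_j$ satisfies $\|g\|_{L^q}\le CT^{-1/2}$.

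For large $T$, the density $\rho=(1+g)/(1+\|g\|_{L^1})$ satisfies
$$\rho\ge\tfrac12(1+g),\qquad\|\rho\|_{L^q}\le2,\qquad\|\rho-1\|_{L^1}\le CT^{-1/2}.$$
Apply (4.8) with $\rho_0=1$ at each radius. By Markov's inequality, $\sum_jZ_j\le CT^{-1/2}$ with probability at least $0.9$.

Since $\eta$ is non-increasing, $R_\Gamma$ at radius $\varepsilon_j$ is at most $2^{m+2}$ times $R_\Gamma$ at any radius in $[\varepsilon_j,2\varepsilon_j]$. Also $\beta_q(\varepsilon)=\varepsilon^2$. On the above event we obtain, for all $\varepsilon\in[\varepsilon_0,1]$ and $\beta>0$,
$$\operatorname{osc}(u)\le C\,T\log n\,\sqrt{\varepsilon^2R_\Gamma(u)}+CT^{-1/2},\tag{4.13}$$
with $C$ independent of $T$.

Let $o=\min_c\int|\mu-c|\,d\mathrm{vol}>0$. Fix $T$ so large that the last term in (4.13) is at most $o/4$, and that $\operatorname{osc}(\mu_f)\ge3o/4$ with probability tending to one. The second requirement can be met because $\|\rho-1\|_{L^1}\le CT^{-1/2}$.

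Intersect these events with the event of Lemma 4.2. For large $n$, the intersection has probability at least $3/4$. On it, suppose that $\mathrm{err}\le\min(c_T,o/4)$. Then $\varepsilon>\varepsilon_0$ and $\operatorname{osc}(u)\ge o/2$. By (4.13) and (4.3),
$$\frac{c}{\log n}\le\sqrt{\varepsilon^2R_\Gamma(u)}\le C(\mathrm{err}+n^{-1/3}),$$
which proves the claim. ∎

## Appendix A. Proof of Lemma 4.6

Use the standard grid of the cube, and choose $c_1>0$ so that $\mathbb En_a\ge c_1nN^{-m}$ for all $a$. Call a cell *full* if $n_a\ge\frac12c_1nN^{-m}$. By Chernoff's bound for the total count, $k$ given cells all fail to be full with probability at most $p^k$, where $p=\exp(-c_1nN^{-m}/8)\to0$.

We use the classical counting argument for disjoint crossings [14]. Fixing the last $m-2$ indices gives an $N\times N$ square of cells. Suppose that it has fewer than $N/2$ disjoint crossings in the first coordinate direction by paths of full, face-adjacent cells. By Menger's theorem, removing fewer than $N/2$ full cells destroys all such crossings.

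By planar duality, the other two sides of the square are then joined by a self-avoiding path, with diagonal steps allowed, whose cells are either removed or not full. This path has $k\ge N$ cells, and at least $k/2$ of them are not full. For large $n$, the probability that such a path exists is at most
$$\sum_{k\ge N}N\,8^k\,2^k\,p^{k/2}\le2N2^{-N}.$$
A union bound over the $N^{m-2}$ squares shows that, with probability tending to one, the cube has at least $N^{m-1}/2$ disjoint full crossings.

Put $r_a=|\bar v_a-\bar\mu_a|$. Each crossing $\pi$ contains at least $N/4$ cells on which $\mu\le\frac14$, and at least $N/4$ on which $\mu\ge\frac34$. Choose from each group a cell minimizing $r_a$, and apply (4.6) along the path between the two. This gives
$$\frac12\le\sum_{e\in\pi}D_e+\frac4N\sum_{a\in\pi}r_a .$$
Summing over the disjoint crossings,
$$\frac{N^{m-1}}4\le\sum_{e}D_e+\frac4N\sum_{a}r_a ,$$
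where the sums run over links between full cells and over full cells, respectively.

By (4.7), $\sum_eD_e^2\le CN^{m-2}R_\Gamma(v)$, and hence $\sum_eD_e\le CN^{m-1}R_\Gamma(v)^{1/2}$. Since the cells are full, $\sum_ar_a\le CN^m\|v-\mu\|$. Dividing by $N^{m-1}$ completes the proof. ∎
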